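\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{A necessary and sufficient condition for Talagrand's inequality on the infinite time horizon for nondegenerate stochastic reaction diffusion equations on $\mathbb{R}$}
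\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic reaction diffusion equations on $\R$ driven by multiplicative space-time white noise. The coefficients are Lipschitz, and the noise coefficient is bounded and bounded away from zero. We prove that the law of the solution on $[0,\infty)\times\R$ satisfies the quadratic transportation cost inequality, uniformly in the initial value, if and only if the mean of the solution is exponentially stable in $L^1(\R)$. The metric has no weight in space or time, and it dominates both the $L^2$ and the uniform metric. The criterion holds for every strictly dissipative Lipschitz drift, however large the Lipschitz constant of the noise coefficient is, and for some multi-well drifts. Under this criterion, every $L^p$-Wasserstein distance with $p<\infty$ contracts at exactly the exponential rate of the mean, the invariant measure satisfies Talagrand's inequality, and the semigroup is hypercontractive.
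\end{abstract}

\section{Introduction}

Let $E$ be a Polish space and let $d$ be a lower semicontinuous metric on $E$, which may take the value $+\infty$. For probability measures $\mu,\nu$ on $E$ and $p\geq1$, put
\[
W_p(\nu,\mu):=\inf\big(\E\, d(X,Y)^p\big)^{1/p},\qquad H(\nu|\mu):=\int_E\log\frac{\dd\nu}{\dd\mu}\,\dd\nu .
\]
The infimum runs over all couplings $(X,Y)$ of $\nu$ and $\mu$, and $H(\nu|\mu)=+\infty$ unless $\nu\ll\mu$.

\begin{definition}
The measure $\mu$ satisfies Talagrand's inequality $T_2(C)$ for the metric $d$ if $W_2(\nu,\mu)^2\leq 2CH(\nu|\mu)$ for every probability measure $\nu$.
\end{definition}

We study the equation
\begin{equation}\label{eq}
\partial_t u=\tfrac12\partial_x^2u+b(u)+\sigma(u)\dot W,\quad t\geq0,\ x\in\R,\qquad u(0,\cdot)=f,
\end{equation}
where $\dot W$ is a space-time white noise. Our aim is to determine when its solution satisfies $T_2$ with one constant for all times and all of space. Such an inequality gives, for example, Gaussian concentration of the average of $u$ over any space-time region, at a speed equal to the area of the region.

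\vskip0.3cm
The inequality $T_2$ was proved by Talagrand \cite{T} for Gaussian measures, by Feyel and \"Ust\"unel \cite{FU} on Wiener space, and by Djellout, Guillin and Wu \cite{DGW} for diffusions. For \eqref{eq} on a bounded interval and a finite time horizon, see \cite{BH,KS,SZ1,WZ}. Our starting point is the work of Li, Shang and Zhang \cite{LSZ}. They treat the whole line, with exponentially weighted metrics and with a constant that grows with the time horizon.

Two recent papers consider long times under the dissipativity condition
\begin{equation}\label{diss}
(b(x)-b(y))(x-y)\leq-\alpha(x-y)^2 .
\end{equation}
Let $L_\sigma$ be the Lipschitz constant of $\sigma$. On $\R$, Shang, Zhai and Zhang \cite{SZZ} obtain contraction of first moments for every $\alpha>0$, and contraction in a weighted $W_2$ distance for $\alpha>L_\sigma^4/8$. On $[0,1]$, Shang and Zhang \cite{SZ3} prove $T_2$ for the invariant measure when $\alpha$ exceeds a threshold depending on $L_\sigma$.

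These thresholds arise from driving two solutions by the same noise. If $b(u)=-\alpha u$ and $|\sigma'|=L_\sigma$ almost everywhere, the linearization of \eqref{eq} is formally a damped parabolic Anderson model. Its $L^p(\Omega)$ norms grow at the rate $-\alpha+L_\sigma^4(p^2-1)/24$, see \cite{BC}, and for $p=2$ this changes sign at $\alpha=L_\sigma^4/8$. Monmarch\'e \cite{Mo} analyses the same limitation in finite dimensions. For finite-dimensional Langevin diffusions it has been overcome in \cite{La}.

\vskip0.3cm
We show that this intermittency does not affect the laws of the solutions when the noise is nondegenerate. Assume that $b$ and $\sigma$ are Lipschitz and that $|\sigma|$ lies between two positive constants. Let $\gamma$ be the exponential growth rate of the $L^1(\R)$-Lipschitz constant of the map $f\mapsto\E u(t,\cdot)$. Then $T_2$ holds on $[0,\infty)\times\R$, without weights and uniformly in $f$, if and only if $\gamma<0$ (Theorem \ref{main}). In that case all the distances $W_p$, $1\le p<\infty$, contract at the same exponential rate $\gamma$ (Theorem \ref{rate}). Condition \eqref{diss} gives $\gamma\leq-\alpha$ for every $L_\sigma$.

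For reversible spin systems, equivalences between mixing and functional inequalities go back to Stroock and Zegarlinski \cite{StZ} and to Martinelli and Olivieri \cite{MO}. Here no reversibility and no formula for the invariant measure is used. On the other hand, \cite{SZZ,SZ3} allow degenerate $\sigma$ and superlinear $b$, which we do not, and our constants are not explicit. We also leave open whether $\gamma<0$ for every confining multi-well drift.

\vskip0.3cm
The main step compares a solution $u$ with the solution $u'$ obtained by resampling the noise in one unit cell. At a late time $T$, the difference $u-u'$ is small in mean but may have a huge second moment. We therefore replace the past of both solutions, inside their domain of influence, by an independent past, and we move from $u$ to $u'$ only after this replacement. By independence, only the first moment of $u-u'$ is then seen. The new past must be joined to $u$ by a control. We show that among the last $\eps T$ or so possible joining times, one costs at most $e^{2\eps T}$, outside an event of negligible probability.

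Several ingredients are borrowed. The moment bounds for stochastic convolutions are from \cite{SZ2,LSZ}, and the comparison principle is used as in \cite{SZZ}. The control is a version of the coupling by change of measure of \cite{ATW,Wa}. Estimating a difference along paths of bounded congestion is the idea of canonical paths \cite{DS}. We pass from gradient estimates to couplings as in Kuwada's duality \cite{Ku}, and from one time block to the whole trajectory by Marton's method \cite{Ma,DGW}.

\vskip0.3cm
Section 2 states the results. Section 3 collects moment estimates, and Section 4 proves a gradient estimate on path space. The two theorems are proved in Section 5, and the remaining statements in Section 6.

\vskip0.3cm
Convention on constants. The positive constants $c,C$ may change from line to line. They depend on $b$, $\sigma$ and the indicated parameters, and never on initial values.

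\section{Statement of the main results}

We assume the following throughout.
\begin{itemize}
\item[({\bf H1})] $b$ is Lipschitz with constant $L_b$.
\item[({\bf H2})] $\sigma$ is Lipschitz with constant $L_\sigma$, and $|\sigma|\leq K_\sigma$.
\item[({\bf H3})] $|\sigma|\geq c_\sigma>0$.
\end{itemize}
The first two hypotheses are those of \cite{LSZ}. Let $C_{tem}$ be the Polish space of continuous functions with $\sup_x|f(x)|e^{-\lambda|x|}<\infty$ for all $\lambda>0$, and let $\mathcal W:=C([0,\infty),C_{tem})$. We write $p_t(x,y)$ and $P_t$ for the heat kernel and the heat semigroup, and $u_t=u(t,\cdot)$.

By Shiga \cite{Sh}, for $f\in C_{tem}$ equation \eqref{eq} has a pathwise unique mild solution $u^f$ with paths in $\mathcal W$, and $f\leq g$ implies $u^f\leq u^g$. Denote the law of $u^f$ by $P^f$, the law of the solution with initial distribution $\mu$ by $P^\mu$, and the Markov semigroup by $\Pi_t$.

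The norm of $L^p(\R)$ is $\|\cdot\|_p$, the norm of $L^2(\R_+\times\R)$ is $\|\cdot\|$, and the norm of $L^p(\Omega)$ is $[\,\cdot\,]_p$. For $i\in\mathbb Z$ let $I_i=[i,i+1]$ and $|f|_i=\sup_{I_i}|f|$. For a time interval $J$ let $|w|_{J,i}=\sup_{J\times I_i}|w|$. On $C_{tem}$ and on $\mathcal W$ we always use the metrics
\[
\|f-g\|_*:=\Big(\sum_{i\in\mathbb Z}|f-g|_i^2\Big)^{1/2},\qquad
d_*(u,v):=\Big(\sum_{n\geq0}\sum_{i\in\mathbb Z}|u-v|_{[n,n+1],i}^2\Big)^{1/2}.
\]
The metric $d_*$ dominates $\|u-v\|$, $\sup_t\|u_t-v_t\|_2$ and $\sup_{t,x}|u-v|$. Hence it dominates both path metrics of \cite{LSZ} on every time horizon.

Let $m_tf:=\E u^f_t$, and let $\beta:=\sup_{x\neq y}\frac{b(x)-b(y)}{x-y}$. The function $D_t:=m_t(f\vee g)-m_t(f\wedge g)$ is nonnegative. It solves the heat equation with a source lying between $-L_bD$ and $\beta D$. Together with the comparison principle, this gives
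\begin{equation}\label{comp}
\E|u^f_t-u^g_t|\leq D_t,\qquad e^{-L_bt}P_t|f-g|\leq D_t\leq e^{\beta t}P_t|f-g| .
\end{equation}
Define
\[
\ell(t):=\sup\Big\{\frac{\|m_tf-m_tg\|_1}{\|f-g\|_1}:\ f,g\in C_{tem},\ 0<\|f-g\|_1<\infty\Big\}.
\]
By \eqref{comp}, $\E\|u^f_t-u^g_t\|_1\leq\ell(t)\|f-g\|_1$. The Markov property then gives $\ell(t+s)\leq\ell(t)\ell(s)$, so that
\begin{equation}\label{gamma}
\gamma:=\lim_{t\to\infty}\frac{\log\ell(t)}t=\inf_{t>0}\frac{\log\ell(t)}t\in[-L_b,\beta].
\end{equation}
Finally, let
\[
\kappa_p(t):=\sup\Big\{\frac{W_p(\delta_f\Pi_t,\delta_g\Pi_t)}{\|f-g\|_*}:\ f,g\in C_{tem},\ 0<\|f-g\|_*<\infty\Big\}.
\]

\begin{theorem}\label{main}
Under {\rm({\bf H1})--({\bf H3})}, the following are equivalent.
\begin{itemize}
\item[(i)] $\gamma<0$, that is, $\ell(t)<1$ for some $t>0$.
\item[(ii)] There is a constant $C$ such that $P^f$ satisfies $T_2(C)$ on $(\mathcal W,d_*)$ for every $f\in C_{tem}$.
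\item[(iii)] $\kappa_2(t)<1$ for some $t>0$.
\end{itemize}
If these hold, then $P^\mu$ satisfies $T_2$ on $(\mathcal W,d_*)$ whenever $\mu$ satisfies $T_2$ on $(C_{tem},\|\cdot\|_*)$.
\end{theorem}

\begin{theorem}\label{rate}
Assume {\rm({\bf H1})--({\bf H3})} and $\gamma<0$. Then
\[
\lim_{t\to\infty}\frac1t\log\kappa_p(t)=\gamma\qquad\text{for every }p\in[1,\infty).
\]
\end{theorem}

\begin{corollary}\label{inv}
Assume {\rm({\bf H1})--({\bf H3})} and $\gamma<a<0$. Then $\Pi_t$ has a unique invariant probability measure $\mu$ on $C_{tem}$, and both $\mu$ and $P^\mu$ satisfy $T_2$. Moreover, there are finite constants $C,p_0$ such that
\[
H(\nu\Pi_t|\mu)\leq Ce^{2at}H(\nu|\mu),\qquad \|\Pi_tG\|_{L^{q(t)}(\mu)}\leq\|G\|_{L^{p_0}(\mu)},\quad q(t)=e^{2|a|t},
\]
for all $t\geq0$, all probability measures $\nu$ and all $G\in L^{p_0}(\mu)$.
\end{corollary}

\begin{proposition}\label{examples}
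\begin{itemize}
\item[(a)] Under {\rm({\bf H1})--({\bf H3})} and \eqref{diss}, we have $\gamma\leq-\alpha$, with equality if $b(u)=-\alpha u$.
\item[(b)] Let $(b_0,\sigma_0)$ satisfy {\rm({\bf H1})--({\bf H3})} and $\gamma<0$. For every $L$ there is $\delta>0$ such that $\gamma<0$ for all $L$-Lipschitz $b,\sigma$ with $\sup|b-b_0|+\sup|\sigma-\sigma_0|\leq\delta$.
\item[(c)] Let $\alpha>0$ and let $b_1,\sigma_1$ be bounded and Lipschitz. Then $\gamma<0$ for $b(u)=-\alpha u+b_1(u)$ and $\sigma=\lambda+\sigma_1$, provided the constant $\lambda$ is large enough.
\end{itemize}
\end{proposition}

We work on a filtered space carrying independent white noises $W,W',W''$. For a predictable field $k$, a solution \emph{driven by $W+k$} is a solution of \eqref{eq} with the additional drift $\sigma(u)k$. Put
\[
\Ex(k):=\exp\Big(-\int k\,\dd W-\frac12\|k\|^2\Big).
\]
We use Girsanov's theorem in the following forms, on bounded time intervals.

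\begin{lemma}\label{girsanov}
\begin{itemize}
\item[(a)] Suppose that the filtration is generated by $W$ and that $H(\QQ|\PP)<\infty$. Then there is a predictable $h$ such that $W-h$ is a white noise under $\QQ$ and $H(\QQ|\PP)=\frac12\E^\QQ\|h\|^2$. The same holds for finitely many independent white noises.
\item[(b)] Let $k$ vanish before time $r$ and let $\|k\|<\infty$ a.s. Let $U$ and $U^0$ have the same initial value and be driven by $W+k$ and $W$, respectively. Then for measurable $G\geq0$,
\[
\E[\Ex(k)G(U)\,|\,\F_r]\leq\E[G(U^0)\,|\,\F_r],
\]
with equality if $\|k\|$ is bounded. Moreover, $H(\Law U|\Law U^0)\leq\frac12\E\|k\|^2$.
\end{itemize}
\end{lemma}

For (a) see \cite{KS} and \cite[Lemma 2.7]{LSZ}. The first assertion of (b) is Girsanov's theorem when $\|k\|$ is bounded, and follows in general by stopping and Fatou's lemma. The second follows from the first by Jensen's inequality and the variational formula for the entropy, as in \cite{Le}.

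\section{Moment estimates}

Let $\mathcal S(t,x)=\int_0^t\int_\R p_{t-s}(x,y)S(s,y)W(\dd s,\dd y)$ and $\lambda>0$. We quote the following estimates from \cite{SZ2} and \cite[Lemma 5.1]{LSZ}, where the suprema are over $[0,1]\times\R$:
\begin{align}
\E\sup\big(|\mathcal S|e^{-\lambda|x|}\big)^p&\leq C_{p,\lambda}\,\E\int_0^1\!\!\int_\R|S|^pe^{-p\lambda|x|}\,\dd x\dd t,\qquad p>10,\label{high}\\
\E\sup\big(|\mathcal S|e^{-\lambda|x|}\big)^2&\leq\eta\,\E\sup\big(|S|e^{-\lambda|x|}\big)^2+C_{\eta,\lambda}\,\E\int_0^1\!\!\int_\R S^2e^{-2\lambda|x|}\,\dd x\dd t,\qquad\eta>0.\label{low}
\end{align}

All differences of solutions below have the form
\begin{equation}\label{lin}
\begin{gathered}
w_t=P_tw_0+\int_0^tP_{t-s}(A_s+h_s)\,\dd s+\sum_{l=1}^3\int_0^t\!\!\int_\R p_{t-s}(\cdot,y)S^l(s,y)W^l(\dd s,\dd y),\\
|A|+\sum_l|S^l|\leq L|w|+\varphi .
\end{gathered}
\end{equation}
Here $(W^1,W^2,W^3)=(W,W',W'')$, and $\varphi=\varphi(x)\geq0$ is bounded. We assume a priori that $\E\sup_{t\le1,x}|w|^pe^{-\lambda|x|}<\infty$ for all $\lambda>0$, for every $p$ if $h=0$ and for $p=2$ otherwise. In our applications this is the standard moment bound for equations with Lipschitz coefficients. We state the estimates for deterministic $w_0$ and $\varphi$, and also apply them conditionally on $\F_r$ from a later time $r$.

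\begin{lemma}\label{linear}
Let $w$ satisfy \eqref{lin}, let $p\geq2$, and let $\omega>0$ be a function on $\R$ such that $\log\omega$ is $1$-Lipschitz. The constants below depend only on $L$ and $p$.
\begin{itemize}
\item[(a)] If $h=0$, then $\big[|w|_{[0,1],j}\big]_p\leq C_p\sum_ie^{-4|i-j|}(|w_0|_i+|\varphi|_i)$.
\item[(b)] If $h=\varphi=0$, then $\sup_{t\leq1}\big[\|\omega w_t\|_2\big]_p\leq C_p\|\omega w_0\|_2$ and $\big[\|\omega w_1\|_2\big]_p\leq C_p\|\omega w_0\|_1$.
\item[(c)] If $\varphi=0$, then $\E\sum_j|w|_{[0,1],j}^2\leq C(\|w_0\|_*^2+\E\|h\|^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\le1$ we have $\int p_t(x,y)e^{\lambda|x-y|}\dd y\leq C_\lambda$ and $\int p_t(x,y)^2e^{\lambda|x-y|}\dd y\leq C_\lambda t^{-1/2}$.

(a) We may take $j=0$ and $p>10$. Put $N=\sup_xe^{-4|x|}(|w_0|+\varphi)$ and $M(t)=\sup_xe^{-4|x|}[w_t(x)]_p$. The Burkholder and Minkowski inequalities give
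\[
M(t)^2\leq CN^2+C\int_0^t(t-s)^{-1/2}M(s)^2\dd s .
\]
Hence $M\leq CN$ by the singular Gronwall lemma, and
\[
\E\int_0^1\!\!\int_\R\Big(|A|+\sum_l|S^l|\Big)^pe^{-5p|x|}\,\dd x\dd t\leq CN^p .
\]
Now apply \eqref{high} with $\lambda=5$ to the stochastic terms, and H\"older's inequality to the drift term.

(b) By monotone convergence we may replace $\omega$ by $\omega\wedge ne^{-|x|}$. Then $M(t)=[\|\omega w_t\|_2]_p$ is bounded. Burkholder's inequality in Hilbert space gives
\[
M(t)^2\leq C\|\omega P_tw_0\|_2^2+C\int_0^t(t-s)^{-1/2}M(s)^2\dd s .
\]
The first term is at most $C\min\{\|\omega w_0\|_2^2,\ t^{-1/2}\|\omega w_0\|_1^2\}$. Both claims follow from the singular Gronwall lemma.

(c) The computation in (b), with $p=2$, $\omega=1$ and the term $h$ included, gives
\[
\sup_{t\leq1}\E\|w_t\|_2^2\leq C(\|w_0\|_2^2+\E\|h\|^2).
\]
Let $N_j=\E\sup_{t\le1,x}w^2e^{-2|x-j|}<\infty$. We use the Cauchy--Schwarz inequality for the drift term, and \eqref{low} with $\eta$ small for the stochastic terms. This gives
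\[
N_j\leq\frac12N_j+C\sum_ie^{-2|i-j|}|w_0|_i^2+C\,\E\int_0^1\!\!\int_\R(w^2+h^2)e^{-2|x-j|}\,\dd x\dd t .
\]
Absorb the first term on the right and sum over $j$.
\end{proof}

Let $\psi_i>0$ be a bounded sequence with $|\log\psi_{i+1}-\log\psi_i|\leq3$. Iterating (a), we see that for $h=0$ and integers $T\geq1$,
\begin{equation}\label{envelope}
|w_0|_i+|\varphi|_i\leq\psi_i\ \text{ for all }i\quad\Longrightarrow\quad\big[|w|_{[0,T],i}\big]_p\leq e^{C_pT}\psi_i\ \text{ for all }i .
\end{equation}

Call a white noise \emph{patched} if it equals one of $W,W',W''$ on each set of a finite deterministic partition of $\R_+\times\R$. The difference of two solutions with patched noises satisfies \eqref{lin} with $h=0$. One can take $\varphi=2K_\sigma$ on the spatial projection of the set where the noises differ, and $\varphi=0$ elsewhere.

\begin{lemma}\label{finite}
Let $T\geq1$ be an integer.
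\begin{itemize}
\item[(a)] The restriction of $P^f$ to $[0,T]$ satisfies $T_2(C_T)$ for the metric $(\sum_j|u-v|_{[0,T],j}^2)^{1/2}$.
\item[(b)] Let $u,v$ be solutions with deterministic initial values and patched noises. Let $J$ be a bounded interval and $Y=\|(u_T-v_T)\one_J\|_2$. Then $\E\exp(c_T(Y-\E Y)^2)\leq2$, where $c_T$ does not depend on $J$ or on the patching.
\end{itemize}
\end{lemma}

\begin{proof}
We follow the argument of \cite{LSZ}. Given $\QQ$, take $h$ from Lemma \ref{girsanov}(a). Compare each solution with the solution driven by the corresponding $\QQ$-white noise. The difference $w$ satisfies \eqref{lin} under $\QQ$, with $w_0=\varphi=0$ and a source bounded by $K_\sigma|h|$. Iterating Lemma \ref{linear}(c) gives $\E^\QQ\sum_j|w|^2_{[0,T],j}\leq C_TH(\QQ|\PP)$.

Taking $\dd\QQ/\dd\PP$ to be a function of $u^f$ proves (a). In the setting of (b) we obtain $|\E^\QQ Y-\E Y|^2\leq C_TH(\QQ|\PP)$ for all $\QQ$. The variational formula for the entropy yields $\E e^{\lambda(Y-\E Y)}\leq e^{C_T\lambda^2}$ for all real $\lambda$, as in \cite{BG}. This implies (b).
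\end{proof}

We next construct the control. Let $Y$ be a solution on $[r,r+1]$ driven by $W+h$, and let $\xi\in C_{tem}$ be $\F_r$-measurable. Put $\rho(s)=r+1-s$, and solve
\begin{equation}\label{z}
\partial_sz=\tfrac12\partial_x^2z+\frac{b(Y+\rho z)-b(Y)}\rho+\frac{\sigma(Y+\rho z)-\sigma(Y)}\rho\,\dot W,\qquad z_r=\xi-Y_r .
\end{equation}
The coefficients are predictable, vanish at $z=0$, and are Lipschitz in $z$ with constants $L_b$ and $L_\sigma$. So Picard iteration gives a unique solution on $[r,r+1]$, with the usual moment bounds. Set
\begin{equation}\label{control}
U:=Y+\rho z,\qquad k:=\frac{\sigma(Y)h-z}{\sigma(U)} .
\end{equation}
Then $U$ is a solution driven by $W+k$, with $U_r=\xi$ and $U_{r+1}=Y_{r+1}$. We say that $k$ \emph{steers $\xi$ to $Y$} on $[r,r+1]$. Except in Section 6 we have $h=0$, and then $|k|\leq|z|/c_\sigma$.

The field $z$ satisfies \eqref{lin} with no source and with $\varphi=0$. So does the difference of the fields $z$ that correspond to two initial values and the same target $Y$.

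Steer $f$ to $u^g$ on $[0,1]$, and let $U=u^g$ afterwards. By Lemmas \ref{girsanov}(b) and \ref{linear}(b), and then Lemma \ref{finite}(a),
\begin{equation}\label{entropy}
H(\delta_g\Pi_1|\delta_f\Pi_1)\leq H(\Law U|P^f)\leq C\|f-g\|_2^2,\qquad W_2(\delta_f\Pi_1,\delta_g\Pi_1)\leq C\|f-g\|_2 .
\end{equation}

The last two lemmas of this section use the stability of the mean.

\begin{lemma}\label{mean}
Assume $\gamma<0$. There are $c,C>0$ such that for $t\geq1$,
\begin{equation}\label{kernel}
\E|u^f_t(x)-u^g_t(x)|\leq Ce^{-ct}\int_\R e^{-c|x-y|}|f-g|(y)\,\dd y .
\end{equation}
Moreover, $[u^f_n(x)-m_nf(x)]_p\leq C_p$ for all $f$, $x$, $p\geq2$ and integers $n\geq0$.
\end{lemma}

\begin{proof}
Suppose first that $f-g$ is supported in $[i-1,i+1]$. By \eqref{comp}, the left side of \eqref{kernel} is at most $Ce^{Ct-|x-i|}\|f-g\|_1$. Applying \eqref{comp} on $[t-1,t]$ only, it is also at most $C\ell(t-1)\|f-g\|_1\leq Ce^{\gamma t/2}\|f-g\|_1$. A suitable geometric mean of the two bounds is $Ce^{-ct-c|x-i|}\|f-g\|_1$.

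In general, let $\chi_i(x)=(1-|x-i|)^+$, and pass from $g$ to $f$ by adding the functions $\chi_i(f-g)$ one at a time. The remainder tends to zero by \eqref{comp}. Summing the bounds proves \eqref{kernel}.

For the second claim, consider the martingale $M_l=m_{n-l}(u_l)(x)$, $0\leq l\leq n$, where $u=u^f$. Let $u'$ be obtained by resampling the noise during $[l-1,l]$. Lemma \ref{linear}(a) gives $\sup_y[u_l(y)-u'_l(y)]_p\leq C_p$. By Jensen's inequality and \eqref{kernel},
\[
[M_l-M_{l-1}]_p\leq[m_{n-l}(u_l)(x)-m_{n-l}(u'_l)(x)]_p\leq C_pe^{-c(n-l)} .
\]
Sum over $l$.
\end{proof}

\begin{lemma}\label{ldp}
Assume $\gamma<0$, and fix $K,M\geq1$ and $\eta>0$. The following holds for all sufficiently large integers $T$ and all integers $1\le t\leq T$. Let $u,v$ be solutions with the same deterministic initial value, driven by patched noises that coincide outside $[0,t]\times[-MT,MT]$. Then
\[
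\PP\Big(\sum_{r=t}^T\|u_r-v_r\|_2^2>\eta T^2\Big)\leq e^{-KT}.
\]
\end{lemma}

\begin{proof}
Let $w=u-v$ and $J=[-M'T,M'T]$. Put $X_r=\|w_r\|_2^2$, $Y_r=\|w_r\one_J\|_2$ and $N_r=X_r-Y_r^2$. By \eqref{envelope} we can choose $M'=M'(K,M)$ so that
\begin{equation}\label{far}
\E\sum_{r=1}^TN_r\leq\tfrac12e^{-KT}.
\end{equation}

Let $r\geq\tau\geq1$ be integers, and condition on $\F_{r-\tau}$. Let $m(x)$ be the right side of \eqref{kernel} for the time $\tau$ and the initial values $u_{r-\tau},v_{r-\tau}$. Then $\|m\|_2^2\leq Ce^{-2c\tau}X_{r-\tau}$. By Lemma \ref{mean}, the conditional $L^4$ norm of $w_r(x)$ is at most $C+m(x)$.

If $r-\tau\geq t$, the two noises coincide after time $r-\tau$. The conditional $L^1$ norm of $w_r(x)$ is then at most $m(x)$. Interpolation gives, for every $\eta'>0$,
\[
\E[w_r(x)^2|\F_{r-\tau}]\leq m(x)^{2/3}(C+m(x))^{4/3}\leq\eta'+C_{\eta'}m(x)^2 .
\]
Fix $\eta'=\eta/(20M')$. Then fix $\tau$ so large that
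\[
\E[Y_r^2|\F_{r-\tau}]\leq\tfrac14X_{r-\tau}+2M'Ta_r,\qquad a_r:=\begin{cases}C,&r<t+\tau,\\ \eta',&r\geq t+\tau.\end{cases}
\]
This also holds for $1\leq r<\tau$, with the conventions $X_s=0$ and $\F_s=\F_0$ for $s\leq0$.

Let $G_r=Y_r-\E[Y_r|\F_{r-\tau}]$. Then
\[
X_r\leq\tfrac12X_{r-\tau}+4M'Ta_r+2G_r^2+N_r .
\]
Iterating this inequality and summing over $r$, we obtain
\begin{equation}\label{sumX}
\sum_{r=t}^TX_r\leq CM'\tau T+8M'\eta'T(T+1)+2\sum_{r=1}^T(2G_r^2+N_r).
\end{equation}
By Lemma \ref{finite}(b), $\E[e^{c_\tau G_r^2}|\F_{r-\tau}]\leq2$. Treating each residue class modulo $\tau$ separately gives
\[
\PP\Big(\sum_{r=1}^TG_r^2>T^{3/2}\Big)\leq\tau2^Te^{-c_\tau T^{3/2}/\tau}\leq\tfrac12e^{-KT}
\]
for large $T$. By \eqref{far}, $\PP(\sum_rN_r>1)\leq\frac12e^{-KT}$. Outside these two events, the right side of \eqref{sumX} is at most $\eta T^2$ for large $T$.
\end{proof}

\section{A gradient estimate on path space}

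Throughout this section we assume $\gamma<0$. Fix $p\geq2$, $q=p/(p-1)$ and $\eps\in(0,\frac14)$. Constants denoted by $C$ may depend on $p$, but not on $\eps$ or $T$. Constants denoted by $C_T$ may depend on $p$, $\eps$ and $T$. The phrase ``$T$ large'' means that the integer $T$ exceeds a threshold depending only on $p$, $\eps$, $b$ and $\sigma$.

Let $\mathcal A\subset[0,T]\times\R$ and $\mathcal B\subset\R$ be finite sets, and let $\Phi\in C_b^2(\R^{\mathcal A}\times\R^{\mathcal B})$. Consider the functional
\[
F(u)=\Phi\big((u(s,x))_{(s,x)\in\mathcal A},\ (u(T,x))_{x\in\mathcal B}\big).
\]
Let $D_iF$ be the sum of the absolute values of the partial derivatives of $\Phi$ in the variables $(s,x)\in\mathcal A$ with $x\in[i,i+1)$. Define $D_i'F$ in the same way from the variables in $\mathcal B$. Fix $f$, write $u=u^f$, and put
\[
\Gamma_i=[D_iF(u)]_q,\qquad\Gamma_i'=[D_i'F(u)]_q .
\]

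\begin{proposition}\label{gradient}
For $T$ large, for all $F$ and $f$, and for every continuous $\phi$ with $\|\phi\|_*<\infty$,
\[
\limsup_{\delta\to0}\frac{|\E F(u^{f+\delta\phi})-\E F(u^f)|}{|\delta|}\leq\|\phi\|_*\Big(C_T\|\Gamma\|_{\ell^2}+e^{(\gamma+C\eps)T}\|\Gamma'\|_{\ell^2}\Big).
\]
\end{proposition}

Only the coefficient of $\Gamma'$ needs to be small. We will therefore use deformations of paths that fix the value at time $T$ without tracking their cost.

Such deformations are estimated as follows. Let $X^\theta$, $\theta\in[0,1]$, be random paths with
\[
\big[|X^\theta-X^{\theta'}|_{[0,T],i}\big]_s\leq\psi_i|\theta-\theta'|
\]
for some $s\in(1,\infty)$. Since $L^s(\Omega)$ is reflexive, the finitely many coordinates that enter $F$ are differentiable in $L^s(\Omega)$ for almost every $\theta$. They also have a modification that is absolutely continuous in $\theta$. Let $|\dot X^\theta|_i$ be the largest modulus of the derivatives of the coordinates located over $[i,i+1)$. Then $[|\dot X^\theta|_i]_s\leq\psi_i$, and conditional moment bounds pass to the derivative in the same way. Moreover,
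\begin{equation}\label{chain}
|F(X^1)-F(X^0)|\leq\int_0^1\sum_i(D_iF+D_i'F)(X^\theta)\,|\dot X^\theta|_i\,\dd\theta .
\end{equation}
The terms $D_i'F$ are absent if $X_T^\theta$ does not depend on $\theta$.

To \emph{rotate} $W$ into $W'$ on a rectangle means to use the white noise that equals $\cos(\frac{\pi\theta}2)W+\sin(\frac{\pi\theta}2)W'$ on the rectangle and $W$ elsewhere. The resulting solutions all have law $P^f$. The difference of two of them satisfies \eqref{lin}, with $\varphi$ equal to $C|\theta-\theta'|$ times the indicator of the spatial side of the rectangle.

Let $u^{(j)}$ be the solution starting from $f$ whose noise is $W'$ on $[0,1]\times I_j$ and $W$ elsewhere.

\begin{lemma}\label{resample}
There are constants $C_0$ and $M$, independent of $\eps$, $T$, $F$, $f$ and $j$, with the following properties.
\begin{itemize}
\item[(a)] For every random variable $Y$,
\[
\E\big[|Y|\,|F(u)-F(u^{(j)})|\big]\leq[Y]_{2p}\,e^{C_0T}\sum_ie^{-|i-j|}(\Gamma_i+\Gamma_i').
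\]
\item[(b)] For $T$ large,
\[
\E|F(u)-F(u^{(j)})|\leq\sum_ie^{-(|i-j|-MT)^+}\big(C_T\Gamma_i+e^{(\gamma+C\eps)T}\Gamma_i'\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), rotate $W$ into $W'$ on $[0,1]\times I_j$. Then apply \eqref{envelope}, \eqref{chain} and H\"older's inequality with exponents $2p$, $2p$, $q$.

We prove (b) for $j=0$, which suffices by translation. Write $u'=u^{(0)}$, and set
\begin{gather*}
K=2p(C_0+|\gamma|+1),\qquad n=\lfloor\eps T\rfloor,\qquad t=T-2n,\qquad R=MT,\\
B=[0,t]\times[-R,R],\qquad\omega(x)=e^{(|x|-R)^+},\qquad Z_r=\|\omega(u_r-u_r')\|_2 .
\end{gather*}
By (a), an event of probability at most $5e^{-KT}$ contributes at most $Ce^{\gamma T}\sum_i(\Gamma_i+\Gamma_i')/\omega(i)$ to the left side of (b). We may therefore discard such an event.

Let $v$ be the solution starting from $f$ whose noise is $W''$ on $B$ and $W$ elsewhere. After time $t$, the solutions $u$, $u'$ and $v$ are all driven by $W$.

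\medskip
\emph{Step 1: a majorant of $Z_t$ that is independent of $v$.}
Let $\bar u$ and $\bar u'$ start from $f$. On $B$ they use the noises of $u$ and $u'$, respectively, and outside $B$ they use $W''$. Put
\[
\bar Z=\|\bar u_t-\bar u_t'\|_2+e^{\gamma T}.
\]
This variable is $\F_t$-measurable and is a function of $W|_B$, $W'$ and $W''|_{B^c}$. The path $v$ is a function of $W''|_B$ and $W|_{B^c}$. Hence $\bar Z$ and $v$ are independent.

The noises of $\bar u$ and $\bar u'$ differ only on $[0,1]\times I_0$. We apply Lemma \ref{linear}(a) on $[0,1]$, the definition of $\ell$ on $[1,t-1]$, and Lemma \ref{linear}(b) on $[t-1,t]$. For $T$ large this gives
\begin{equation}\label{EZ}
\E\bar Z\leq C\ell(t-2)+e^{\gamma T}\leq e^{(\gamma+C\eps)T}.
\end{equation}
With $J=[-R/2,R/2]$ we have
\[
Z_t\leq\|\bar u_t-\bar u_t'\|_2+\|(u_t-\bar u_t)\one_J\|_2+\|(u_t'-\bar u_t')\one_J\|_2+\|\omega(u_t-u_t')\one_{J^c}\|_2 .
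\]
By \eqref{envelope}, the last three terms have total expectation at most $e^{CT-R}$. By Markov's inequality, we can fix $M\geq1$ so large that the event $\mathcal Z=\{Z_t\leq\bar Z\}\in\F_t$ satisfies $\PP(\mathcal Z^c)\leq e^{-KT}$.

\medskip
\emph{Step 2: some joining time is cheap.}
Let $r$ range over the $n$ times $t,t+2,\dots,T-2$. Let $k_r$ steer $v_r$ to $u$ on $[r,r+1]$, and let $k_r'$ steer $u_{r+1}$ to $u'$ on $[r+1,r+2]$. Extend both controls by zero. Let $\mathcal G_r\in\F_{r+2}$ be the event that
\[
\|k_r\|^2+\|k_r'\|^2\leq\eps T,\qquad\Big|\int k_r\,\dd W\Big|+\Big|\int k_r'\,\dd W\Big|\leq\eps T,\qquad\|\omega k_r'\|\leq TZ_r .
\]
Put $X_r=\|u_r-v_r\|_2^2+\|u_r-u_r'\|_2^2$. By Lemma \ref{linear}(b),
\[
\E\big[\|k_r\|^2+\|k_r'\|^2\,\big|\,\F_r\big]\leq CX_r,\qquad\E\big[\|\omega k_r'\|^2\,\big|\,\F_r\big]\leq CZ_r^2 .
\]
Hence, on the event $\{X_r\leq\eta T\}$,
\[
\PP(\mathcal G_r^c|\F_r)\leq C\Big(\frac\eta\eps+\frac\eta{\eps^2T}+\frac1{T^2}\Big).
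\]
Fix $\eta=\eta(\eps,K)$ so small that, for $T$ large, this is at most $\delta_0:=\frac14e^{-4K/\eps}$.

Apply Lemma \ref{ldp} to the pairs $(u,v)$ and $(u,u')$. Outside an event of probability $2e^{-KT}$ we get $\sum_rX_r\leq\eta\eps T^2/4$. Then $X_r\leq\eta T$ for at least $n/2$ of the times $r$.

By successive conditioning and a union bound over subsets, the probability that $\{X_r\leq\eta T\}\cap\mathcal G_r^c$ occurs for at least $n/2$ of the times is at most $2^n\delta_0^{n/2}\leq e^{-KT}$. Therefore
\begin{equation}\label{nogood}
\PP\Big(\bigcap_r\mathcal G_r^c\Big)\leq3e^{-KT}.
\end{equation}

\medskip
\emph{Step 3: changing the past while the value at time $T$ is fixed.}
For a given $r$, define three paths.
\begin{itemize}
\item $U$ equals $v$ up to time $r$, is steered to $u$ by $k_r$, and equals $u$ after time $r+1$.
\item $U'$ equals $U$ up to time $r+1$, is steered to $u'$ by $k_r'$, and equals $u'$ after time $r+2$.
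\item $V$ equals $u$ up to time $r+1$ and equals $U'$ afterwards.
\end{itemize}
We go from $u$ to $u'$ along the chain $u,U,U',V,u'$. This step treats all links except $(U,U')$, by means of three families $X^\theta$.
\begin{itemize}
\item From $u$ to $U$. Rotate $W$ into $W''$ on $B$, and follow the resulting solution up to time $r$. Steer it to $u$ on $[r,r+1]$, and follow $u$ afterwards.
\item From $V$ to $U'$. Do the same up to time $r+1$, and follow $U'$ afterwards.
\item From $V$ to $u'$. Rotate $W$ into $W'$ on $[0,1]\times I_0$, and follow the resulting solution up to time $r+1$. Steer it to $u'$ on $[r+1,r+2]$, and follow $u'$ afterwards.
\end{itemize}
In each family, $X_T^\theta$ does not depend on $\theta$. The path $X^\theta$ is a solution starting from $f$ and driven by $W^\theta+k^\theta$, where $W^\theta$ is a white noise. The control $k^\theta$ is supported after time $t$, where $W^\theta=W$.

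The target of the steering does not depend on $\theta$. Hence \eqref{envelope} applies to the fields $z^\theta$ of \eqref{z} and to their differences. For every $s<\infty$ we get
\[
\big[|X^\theta-X^{\theta'}|_{[0,T],i}\big]_s+\big[|k^\theta-k^{\theta'}|_{[0,T],i}\big]_s\leq\frac{C_{T,s}|\theta-\theta'|}{\omega(i)},\qquad\big[|k^\theta|_{[0,T],i}\big]_s\leq\frac{C_{T,s}}{\omega(i)} .
\]
Here we used $|k^\theta-k^{\theta'}|\leq C(1+|z^\theta|)|z^\theta-z^{\theta'}|$, which follows from \eqref{control}.

Thus $\theta\mapsto\log\Ex(k^\theta)$ is bounded and Lipschitz in $L^2(\Omega)$, with constants $C_T$. For each $\theta$, its modulus is a.s. dominated by
\[
|\log\Ex(k^0)|+\int_0^1|\partial_\theta\log\Ex(k^\theta)|\,\dd\theta ,
\]
which has expectation at most $C_T$. By Markov's inequality there is an event $\mathcal O$ with $\PP(\mathcal O^c)\leq e^{-KT}$ on which $\Ex(k^\theta)^{-1}\leq C_T$, for all $3n$ families.

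Lemma \ref{girsanov}(b) now gives $[\one_{\mathcal O}D_iF(X^\theta)]_q\leq C_T\Gamma_i$. By \eqref{chain} and H\"older's inequality,
\begin{equation}\label{outer}
\E\,\one_{\mathcal O}\big(|F(u)-F(U)|+|F(U')-F(V)|+|F(V)-F(u')|\big)\leq C_T\sum_i\frac{\Gamma_i}{\omega(i)} .
\end{equation}

\medskip
\emph{Step 4: the link $(U,U')$.}
Let $\hat k$ be the control $k_r'$, switched off when its accumulated squared norm first exceeds $\eps T$, or when the accumulated norm of $\omega k_r'$ first exceeds $TZ_r$. Let $X^\theta$ equal $U$ up to time $r+1$, and let it be driven by $W+\theta\hat k$ afterwards. This solution exists by Girsanov's theorem.

We have $X^0=U$. On $\mathcal G_r$ we also have $X^1=U'$ and
\begin{equation}\label{density}
\Ex_\theta:=\Ex(k_r+\theta\hat k)\geq e^{-2\eps T}.
\end{equation}

Under the measure $\Ex(\theta\hat k)\PP$, the noise $W+\theta\hat k$ is white. With respect to this noise, $X^{\theta'}-X^\theta$ satisfies \eqref{lin} from time $r+1$ on, with zero initial value and source $h=(\theta'-\theta)\sigma(X^{\theta'})\hat k$. Let $y_s=\int_{r+1}^sP_{s-s'}h_{s'}\dd s'$. The Cauchy--Schwarz inequality gives
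\[
|y_s(x)|\leq e^{C(T-r)}\,TZ_r|\theta-\theta'|/\omega(x).
\]
After subtracting $y$, we may apply \eqref{envelope} conditionally, with exponent $2p$ and with $\varphi$ equal to a constant times this bound.

We return to $\PP$ by the Cauchy--Schwarz inequality, using $\E[\Ex(\theta\hat k)^{-1}|\F_r]\leq e^{\eps T}$. We also have $T-r\leq2\eps T$, and Lemma \ref{linear}(b) gives $\E[Z_r^p|\F_t]^{1/p}\leq e^{C\eps T}Z_t$. Altogether, for $T$ large,
\begin{equation}\label{speed}
\E\big[|\dot X^\theta|_i^p\,\big|\,\F_t\big]^{1/p}\leq e^{C\eps T}Z_t/\omega(i).
\end{equation}

The path $X^\theta$ is driven by the noise of $v$ plus a control that vanishes before time $t$. By Lemma \ref{girsanov}(b) and the independence of $\bar Z$ and $v$,
\begin{equation}\label{indep}
\E\big[\bar Z\,\Ex_\theta\,D_iF(X^\theta)^q\big]\leq\E\big[\bar Z\,D_iF(v)^q\big]=\E\bar Z\cdot\Gamma_i^q .
\end{equation}
H\"older's inequality and \eqref{density}--\eqref{indep} give
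\begin{align*}
\E\big[\one_{\mathcal G_r\cap\mathcal Z}\,D_iF(X^\theta)|\dot X^\theta|_i\big]
&\leq e^{2\eps T}\,\E\big[\bar Z\,\Ex_\theta\,D_iF(X^\theta)^q\big]^{1/q}\,\E\big[\one_{\mathcal Z}\bar Z^{1-p}|\dot X^\theta|_i^p\big]^{1/p}\\
&\leq e^{C\eps T}\,\E\bar Z\;\Gamma_i/\omega(i).
\end{align*}
The same holds with $D_i'F$ and $\Gamma_i'$. Note that only the first moment of $\bar Z$ appears. By \eqref{chain} and \eqref{EZ},
\begin{equation}\label{middle}
\E\,\one_{\mathcal G_r\cap\mathcal Z}|F(U)-F(U')|\leq e^{(\gamma+C\eps)T}\sum_i\frac{\Gamma_i+\Gamma_i'}{\omega(i)} .
\end{equation}

By Steps 1 and 3 and by \eqref{nogood}, the complement of $\mathcal Z\cap\mathcal O\cap\bigcup_r\mathcal G_r$ has probability at most $5e^{-KT}$. Summing \eqref{outer} and \eqref{middle} over the $n\leq e^{\eps T}$ values of $r$ proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{gradient}]
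Let $k$ steer $f+\delta\phi$ to $u$ on $[0,1]$. Let $U$ be the steered path, continued by $u$. Put $c_j=\sum_ie^{-4|i-j|}|\phi|_i$, so that $\|c\|_{\ell^2}\leq C\|\phi\|_*$. By Lemma \ref{linear}(a), for every $s<\infty$,
\[
\big[|U-u|_{[0,1],j}\big]_s+\big[|k|_{[0,1],j}\big]_s\leq C_s|\delta|c_j .
\]
Let $\hat k$ be $k$ switched off when its accumulated norm first exceeds $1$. This happens with probability $O(\delta^2)$. All moments of $\Ex:=\Ex(\hat k)$ are bounded uniformly in $\delta$. By Lemma \ref{girsanov}(b),
\[
\E F(u^{f+\delta\phi})-\E F(u)=\E\big[\Ex\,(F(U)-F(u))\big]+\E\big[(\Ex-1)F(u)\big]+o(\delta).
\]
Since $U_T=u_T$, Taylor's formula bounds the first term by $C|\delta|\sum_jc_j\Gamma_j+O(\delta^2)$.

Let $\Ex_s=\E[\Ex|\F_s]$. In $L^2(\Omega)$ we have
\[
\Ex-1=\sum_j\zeta_j,\qquad\zeta_j:=-\int_0^1\!\!\int_{I_j}\Ex_s\,\hat k(s,y)\,W(\dd s,\dd y).
\]
By Burkholder's inequality, $[\zeta_j]_s\leq C_s|\delta|c_j$ for every $s<\infty$.

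The variable $F(u^{(j)})$ is a function of $W'$ and of the restriction of $W$ to the complement of $[0,1]\times I_j$. By martingale representation it is a constant plus stochastic integrals against these noises. Hence it is orthogonal to $\zeta_j$, and
\[
\E\big[(\Ex-1)F(u)\big]=\sum_j\E\big[\zeta_j\,(F(u)-F(u^{(j)}))\big].
\]
Write $|\zeta_j|\leq|\delta|c_je^{\eps T}+Y_j$, where $Y_j=|\zeta_j|\one_{\{|\zeta_j|>|\delta|c_je^{\eps T}\}}$. Using a sufficiently high moment of $\zeta_j$, we get $[Y_j]_{2p}\leq|\delta|c_je^{-(C_0+|\gamma|)T}$ for $T$ large.

Apply Lemma \ref{resample}(b) to the first part and Lemma \ref{resample}(a) to $Y_j$. For $T$ large we have $\sum_ie^{-(|i|-MT)^+}\leq e^{\eps T}$. Young's convolution inequality completes the proof.
\end{proof}

\begin{proposition}\label{coupling}
Let $\gamma<a<0$ and $p\geq2$. For all sufficiently large integers $T$ there is $C_T$ with the following property. If $\|f-g\|_*<\infty$, then there is a coupling $(u,v)$ of the restrictions of $P^f$ and $P^g$ to $[0,T]$ such that
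\[
\big[\|u_T-v_T\|_*\big]_p\leq e^{aT}\|f-g\|_*,\qquad\Big[\Big(\sum_i|u-v|_{[0,T],i}^2\Big)^{1/2}\Big]_p\leq C_T\|f-g\|_* .
\]
\end{proposition}

\begin{proof}
Choose $\eps$ with $\gamma+C\eps<a$ in Proposition \ref{gradient}, and put $\kappa=e^{(\gamma+C\eps)T}$. On $\R^{\mathcal A}\times\R^{\mathcal B}$ define a norm by
\[
N(\xi,\xi')^2=C_T^{-2}\sum_i|\xi|_i^2+\kappa^{-2}\sum_i|\xi'|_i^2 ,
\]
where $|\cdot|_i$ is the largest modulus of the coordinates located over $[i,i+1)$. The dual norm satisfies $N^*(\nabla\Phi)^2=C_T^2\sum_i(D_iF)^2+\kappa^2\sum_i(D_i'F)^2$. Since $q\leq2$, Minkowski's inequality gives
\[
C_T\|\Gamma\|_{\ell^2}+\kappa\|\Gamma'\|_{\ell^2}\leq\sqrt2\,[N^*(\nabla\Phi)]_q .
\]

Let $\mu_\theta$ be the law of these coordinates of $u^{f+\theta(g-f)}$. Let $\Psi$ be smooth and compactly supported in $(0,1)\times\R^{\mathcal A}\times\R^{\mathcal B}$. By \eqref{envelope}, the function $\theta\mapsto\int\Psi(\theta,\cdot)\dd\mu_\theta$ is Lipschitz. Integrating its derivative and using Proposition \ref{gradient}, we get
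\[
\Big|\int_0^1\!\!\int\partial_\theta\Psi\,\dd\mu_\theta\dd\theta\Big|\leq\sqrt2\,\|f-g\|_*\Big(\int_0^1\!\!\int N^*(\nabla\Psi)^q\,\dd\mu_\theta\dd\theta\Big)^{1/q}.
\]
By the Hahn--Banach theorem there is a vector field $\mathbf v$ such that
\[
\partial_\theta\mu_\theta+\operatorname{div}(\mathbf v_\theta\mu_\theta)=0,\qquad\Big(\int_0^1\!\!\int N(\mathbf v_\theta)^p\,\dd\mu_\theta\dd\theta\Big)^{1/p}\leq\sqrt2\,\|f-g\|_* .
\]
We use the superposition principle \cite[Theorem 8.2.1]{AGS}. It states that a weakly continuous solution of the continuity equation with velocity in $L^p$ is the family of marginals of a random integral curve of that velocity. The endpoints $X_0,X_1$ of this curve couple $\mu_0$ and $\mu_1$, and $[N(X_1-X_0)]_p\leq\sqrt2\|f-g\|_*$.

Extend this coupling to a coupling of the path laws by conditional sampling. Now let $\mathcal A$ and $\mathcal B$ increase to dense sets. The couplings have fixed marginals, so a subsequence converges weakly. By lower semicontinuity, the limit satisfies the same bound for each fixed pair $\mathcal A,\mathcal B$ of the sequence. Monotone convergence gives the result, because $\sqrt2\,\kappa\leq e^{aT}$ for large $T$.
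\end{proof}

\section{Proof of Theorems \ref{main} and \ref{rate}}

Several couplings below depend on parameters. In each case the admissible couplings form a nonempty compact set with a Borel graph. They can therefore be chosen measurably \cite[Theorem 18.18]{Ke}. In particular,
\begin{equation}\label{submult}
W_p(\nu\Pi_t,\mu\Pi_t)\leq\kappa_p(t)W_p(\nu,\mu),\qquad\kappa_p(t+s)\leq\kappa_p(t)\kappa_p(s).
\end{equation}

Call a pair $f\neq g$ \emph{local} if $f-g$ is supported in an interval of length $2$. Let $\ell_{loc}(t)$ be the supremum of $\|m_tf-m_tg\|_1/\|f-g\|_2$ over local pairs. The next lemma does not assume $\gamma<0$.

\begin{lemma}\label{local}
There is $C_1$ such that $\ell(t+1)\leq C_1\ell_{loc}(t)$ for all $t\geq0$. Moreover, for every $K>0$, every $t\geq1$ and every local pair,
\begin{equation}\label{L1L2}
\E\|u^f_t-u^g_t\|_1\leq C_K\big(\sqrt t\,\|m_t(f\vee g)-m_t(f\wedge g)\|_2+e^{-Kt}\|f-g\|_2\big).
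\end{equation}
\end{lemma}

\begin{proof}
Use the partition of unity $\chi_i$ from the proof of Lemma \ref{mean}. Adding the functions $\chi_i(f-g)$ one at a time gives, for any pair $f,g$,
\[
\|m_tf-m_tg\|_1\leq\ell_{loc}(t)\sum_i\|\chi_i(f-g)\|_2 .
\]
Suppose that $f-g$ is supported in $[j-1,j+1]$. Lemma \ref{linear}(b) with $\omega=e^{|x-j|}$ gives $\E\sum_i\|\chi_i(u^f_1-u^g_1)\|_2\leq C_1\|f-g\|_1$. By the Markov property,
\[
\|m_{t+1}f-m_{t+1}g\|_1\leq C_1\ell_{loc}(t)\|f-g\|_1 .
\]
This extends to all pairs, because $\sum_j\|\chi_j(f-g)\|_1=\|f-g\|_1$.

For \eqref{L1L2}, integrate the function $D_t$ of \eqref{comp}. Within distance $Mt$ of the support of $f-g$, use the Cauchy--Schwarz inequality. Outside this region, the Gaussian bound in \eqref{comp} gives at most $Ce^{-Kt}\|f-g\|_2$ if $M=M(K)$ is large.
\end{proof}

The map $m_t$ is $\kappa_1(t)$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|_2$. By \eqref{entropy}, it follows that $\|m_{t+1}f-m_{t+1}g\|_2\leq C\kappa_1(t)\|f-g\|_2$. Lemma \ref{local} and \eqref{gamma} now give
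\begin{equation}\label{lower}
e^{\gamma(t+2)}\leq\ell(t+2)\leq C_K\big(\sqrt{t+1}\,\kappa_1(t)+e^{-Kt}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{rate}]
Taking $K>|\gamma|$ in \eqref{lower} gives $\liminf_{t\to\infty}t^{-1}\log\kappa_1(t)\geq\gamma$.

Let $p\geq2$ and $a\in(\gamma,0)$. Proposition \ref{coupling} gives $\kappa_p(T)\leq e^{aT}$ for all large integers $T$. Lemma \ref{linear}(a) gives $\sup_{s\leq1}\kappa_p(s)<\infty$. By \eqref{submult}, $\limsup_{t\to\infty}t^{-1}\log\kappa_p(t)\leq a$. The theorem follows, since $\kappa_p$ is nondecreasing in $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{rate} shows that (i) implies (iii). If (iii) holds, then $\kappa_1$ decays exponentially along an arithmetic progression by \eqref{submult}, and \eqref{lower} gives (i).

\medskip
(i)$\Rightarrow$(ii). We prove the last assertion of the theorem at the same time. Let $\mu$ satisfy $T_2(C_\mu)$; a Dirac mass does so with $C_\mu=0$. Fix $T$ in Proposition \ref{coupling}, with $p=2$ and $e^{aT}\leq\frac12$.

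Let $H(\nu|P^\mu)<\infty$, and let $\nu_0$ be the initial law of $\nu$. For a path $U$ with law $\nu$, consider the conditional law of its restriction to $[nT,(n+1)T]$, given the past. Let $e_n$ be the expected relative entropy of this law with respect to the law of the solution started at $U_{nT}$. The chain rule for entropy gives
\[
H(\nu_0|\mu)+\sum_{n\geq0}e_n=H(\nu|P^\mu).
\]

We construct a coupling $(U,V)$ block by block. Start from an optimal coupling of $\nu_0$ and $\mu$. Given $(U,V)$ up to time $nT$, sample the next block of $U$ from its conditional law under $\nu$. By Lemma \ref{finite}(a), couple it with a solution $Y$ started at $U_{nT}$. By Proposition \ref{coupling}, couple $Y$ with a solution started at $V_{nT}$, and take this solution as the next block of $V$. Then $U$ has law $\nu$ and $V$ has law $P^\mu$.

Put $d_n=[\|U_{nT}-V_{nT}\|_*]_2$. The triangle inequality gives
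\[
d_{n+1}\leq\tfrac12d_n+C\sqrt{e_n},\qquad\E\sum_i|U-V|_{[nT,(n+1)T],i}^2\leq C(d_n^2+e_n).
\]
Also $d_0^2\leq2C_\mu H(\nu_0|\mu)$. Therefore
\[
\E\,d_*(U,V)^2\leq C\sum_n(d_n^2+e_n)\leq C\Big(d_0^2+\sum_ne_n\Big)\leq C(1+C_\mu)H(\nu|P^\mu).
\]

\medskip
(ii)$\Rightarrow$(i). Apply $T_2$ for $P^f$ to the law of the steered path $U$ in \eqref{entropy}. Since $\E U_n=m_ng$ for $n\geq1$, Jensen's inequality gives
\[
\sum_{n\geq1}\|m_nf-m_ng\|_2^2\leq W_2(\Law U,P^f)^2\leq C\|f-g\|_2^2 .
\]
Combining this with \eqref{L1L2}, we obtain for every local pair
\[
\sum_{n\geq1}\frac1n\big(\E\|u^f_n-u^g_n\|_1\big)^2\leq C\|f-g\|_2^2 .
\]
The harmonic series diverges. So there is $n_0$, independent of the pair, such that every local pair satisfies $\E\|u^f_n-u^g_n\|_1\leq\|f-g\|_2/(2C_1)$ for some $n\leq n_0$. The Markov property at this time $n$ and Lemma \ref{local} give
\[
\ell(t+1)\leq C_1\ell_{loc}(t)\leq\frac12\max_{1\leq n\leq n_0}\ell(t-n),\qquad t\geq n_0 .
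\]
Hence $\ell(n)\to0$ along the integers, and $\gamma<0$.
\end{proof}

\section{Proof of Corollary \ref{inv} and Proposition \ref{examples}}

\begin{proof}[Proof of Corollary \ref{inv}]
Let $u$ start from $f=0$. By \eqref{kernel} and the Markov property, $\sup_x|m_{n+1}0-m_n0|\leq Ce^{-cn}$. With Lemma \ref{mean}, this shows that $[u_n(x)]_p$ is bounded in $n$ and $x$, for every $p$. The mild formulation over time intervals of length one then gives
\[
[u_t(x)]_p\leq C_p,\qquad[u_t(x)-u_t(y)]_p\leq C_p|x-y|^{1/2},\qquad t\geq0 .
\]
By Kolmogorov's criterion, the laws of $u_t$ are tight in $C_{tem}$. The semigroup is Feller by Lemma \ref{linear}(a), so an invariant probability measure $\mu$ exists.

By \eqref{kernel}, the finite-dimensional distributions of $\delta_f\Pi_t$ converge to those of $\mu$ for every $f$. Thus $\mu$ is unique, and $\delta_0\Pi_n\to\mu$ weakly.

By Theorem \ref{main}, the measures $\delta_0\Pi_n$ satisfy $T_2$ with a common constant. The inequality passes to the limit as in \cite[Lemma 2.2]{DGW}. Indeed, tilt $\delta_0\Pi_n$ and $\mu$ by the same bounded continuous function that is bounded away from zero. The entropies converge, and $W_2$ is weakly lower semicontinuous. General densities follow by approximation. So $\mu$ satisfies $T_2$, and so does $P^\mu$ by Theorem \ref{main}.

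Let $t\geq1$, and let $Y$ be a solution driven by $W+h$ with initial law $\nu$. We claim that
\begin{equation}\label{smoothing}
H(\Law Y_t|\mu)\leq C_2\Big(\frac12\E\|h\|^2+e^{2at}H(\nu|\mu)\Big).
\end{equation}
Apply Theorem \ref{main}(ii) and Lemma \ref{girsanov}(b) conditionally on $Y_0$. This gives
\[
W_2(\Law Y_{t-1},\nu\Pi_{t-1})^2\leq C\,\E\|h\|^2 .
\]
Theorem \ref{rate}, \eqref{submult} and $T_2$ for $\mu$ give
\[
W_2(\nu\Pi_{t-1},\mu)^2\leq Ce^{2at}H(\nu|\mu).
\]
Using independent additional randomness, couple $Y_{t-1}$ optimally with a variable $\xi$ of law $\mu$. Steer $\xi$ to $Y$ on $[t-1,t]$. By \eqref{control} and Lemma \ref{linear}(b), the control satisfies
\[
\E\|k\|^2\leq C\big(\E\|h\|^2+\E\|\xi-Y_{t-1}\|_2^2\big).
\]
Since $\mu\Pi_1=\mu$, Lemma \ref{girsanov}(b) gives $H(\Law Y_t|\mu)\leq\frac12\E\|k\|^2$. This proves \eqref{smoothing}.

Taking $h=0$ gives the entropy decay for $t\geq1$. For $t<1$ it holds because the entropy does not increase.

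Finally, let $p_0=\max\{C_2,e^{2|a|}\}$ and $q=e^{2|a|t}$. For $t\leq1$ we have $q\leq p_0$, and the norm inequality follows from Jensen's inequality. For $t>1$ it suffices to treat positive $G$ that are bounded and bounded away from zero.

Let $\nu$ be the probability measure proportional to $(\Pi_tG)^q\mu$. Tilt the process with initial law $\nu$ by the density $G(u_t)/\Pi_tG(u_0)$. By Lemma \ref{girsanov}(a), applied conditionally on $u_0$, the tilted process $Y$ is driven by a white noise plus a drift $h$ with
\[
\frac12\E\|h\|^2=\E\log G(Y_t)-\int\log\Pi_tG\,\dd\nu .
\]
The variational formula for the entropy now gives
\begin{align*}
\log\|\Pi_tG\|_{L^q(\mu)}&=\E\log G(Y_t)-\frac12\E\|h\|^2-\frac1qH(\nu|\mu)\\
&\leq\log\|G\|_{L^{p_0}(\mu)}+\frac1{p_0}H(\Law Y_t|\mu)-\frac12\E\|h\|^2-\frac1qH(\nu|\mu).
\end{align*}
By \eqref{smoothing}, the right side is at most $\log\|G\|_{L^{p_0}(\mu)}$.
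\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}]
(a) Condition \eqref{diss} means that $\beta\leq-\alpha$, so $\gamma\leq-\alpha$ by \eqref{gamma}. If $b(u)=-\alpha u$, then $m_t=e^{-\alpha t}P_t$ and $\gamma=-\alpha$.

(b) Let $m_t^0$ and $\ell_0$ correspond to $(b_0,\sigma_0)$, and take $\delta\leq\frac12\inf|\sigma_0|$. The constants in \eqref{comp}, \eqref{envelope}, \eqref{entropy} and Lemma \ref{local} are uniform over the pairs $(b,\sigma)$ under consideration.

Let $f\geq g$ be a local pair and let $t\geq1$. Let $J$ be the set of points within distance $Mt$ of the support of $f-g$. Put $G(\phi)=\int_Jm_t\phi$ and $G_0(\phi)=\int_Jm_t^0\phi$. For a large fixed $M$, \eqref{comp} gives
\[
\|m_{t+1}f-m_{t+1}g\|_1\leq\Pi_1G(f)-\Pi_1G(g)+Ce^{-t}\|f-g\|_2 .
\]
The function $G_0$ is $\ell_0(t)$-Lipschitz for $\|\cdot\|_1$. Hence
\[
|\Pi_1G_0(f)-\Pi_1G_0(g)|\leq C\ell_0(t)\|f-g\|_2 .
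\]
By \eqref{envelope} with $\varphi=\delta$, we have $\sup|G-G_0|\leq e^{Ct}\delta$. Pinsker's inequality and \eqref{entropy} then give
\[
|\Pi_1(G-G_0)(f)-\Pi_1(G-G_0)(g)|\leq Ce^{Ct}\delta\|f-g\|_2 .
\]
Unordered local pairs reduce to ordered ones by \eqref{comp}. By Lemma \ref{local},
\[
\ell(t+2)\leq C\big(\ell_0(t)+e^{-t}+e^{Ct}\delta\big).
\]
This is less than $1$ if we first choose $t$ large and then $\delta$ small.

(c) Passing from $u$ to $u/\lambda$ does not change $\ell$. The new coefficients are $-\alpha u+\lambda^{-1}b_1(\lambda u)$ and $1+\lambda^{-1}\sigma_1(\lambda u)$. Their Lipschitz constants do not depend on $\lambda$, and they converge uniformly to $-\alpha u$ and $1$ as $\lambda\to\infty$. The claim follows from (a) and (b).
\end{proof}

\end{document}
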